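# Riemannian Conjugate Gradient Descent for Third-Order Tensor Completion: Acceleration and Order-Optimal Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tensor completion asks for a low rank tensor when only some of its entries are given. Song, Wang and Ng proved that Riemannian conjugate gradient descent solves this problem for tensors of low transformed multi-rank. We improve both their convergence rate and their sample size. First, we show that the method attains locally the Chebyshev rate of the linear conjugate gradient method, for every tangent isometry constant below one and without periodic restarts. Second, we initialize it by logarithmically many soft thresholding steps, all on the same samples. For tensors with random singular subspaces and arbitrary singular values, and under mild conditions on the dimensions, a constant multiple of the number of degrees of freedom then suffices. There is no multiplicative logarithm and no power of the condition number.

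**Keywords:** tensor completion, manifold, conjugate gradient descent method, soft thresholding

**AMS Subject Classifications:** 15A69, 15A83, 60B20, 90C26

## 1 Introduction

Let $X\in\mathbb R^{n_1\times n_2\times n_3}$, with $n_1\ge n_2$, be known on a random set $\Omega$ of about $m$ of its $N=n_1n_2n_3$ entries. After a discrete cosine transform (DCT) along the tubes, its frontal slices have known ranks $\mathbf r=(r_1,\dots,r_{n_3})$. We recover $X$ from
$$\min_Z\ \tfrac12\langle Z-X,R_\Omega(Z-X)\rangle\quad\text{s.t.}\quad Z\in\mathcal M_{\mathbf r}.$$
Here $R_\Omega$ multiplies each entry by its multiplicity in $\Omega$, and $\mathcal M_{\mathbf r}$ is the manifold of tensors of transformed multi-rank $\mathbf r$. Write $r=\max_kr_k$ for the tubal rank, $R=\sum_kr_k$, and $\kappa$ for the condition number.

Convex methods complete incoherent tensors from $O(rn_1n_3\log^2N)$ entries [2], and the sum $R$ can take the place of $rn_3$ [3]. The order $rn_1n_3$ was obtained in [2] for dense Gaussian measurements. Nonconvex guarantees include those for alternating minimization [4] and scaled gradient descent [5].

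Following the matrix analysis of Wei et al. [6], Song, Wang and Ng [1] studied conjugate gradient descent on $\mathcal M_{\mathbf r}$. Their Theorem 3.7 gives local linear convergence when sampling is an $\varepsilon$-isometry on the tangent space. Its best contraction factor, $18\varepsilon/(1-4\varepsilon)$, occurs when conjugation is switched off. With the recommended restart parameters the factor exceeds $1/2$ for every $\varepsilon$. Their Theorem 4.10 reaches the region of convergence by resampling and trimming, with
$$m\gtrsim\max\{\mu_0r\kappa^2,\ \mu_1^2r^2\kappa^6\}\,n_1n_3\log^2N,$$
where $\mu_0,\mu_1$ are incoherence parameters.

Recently, the matrix case has been sharpened. Cai, Lu and You [7] need $O(\mu nr\log n\log(n\kappa))$ entries for Riemannian gradient descent. Hariri [8] needs $O(\mu nr\log n)$ for a nonconvex spectral iteration, and the same order holds for nuclear norm minimization [9, 10]. Under incoherence alone the remaining logarithm is necessary [11]. Removing it therefore requires a further assumption, for which we use the random orthogonal model [11, Section 1.5.3].

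### 1.1 The Contribution

The first result, Theorem 3.2, is deterministic. For every $\varepsilon<1$, the method converges locally with any factor larger than
$$\frac{\varepsilon}{1+\sqrt{1-\varepsilon^2}}.$$
This is the classical factor of linear conjugate gradients for the spectrum $[1-\varepsilon,1+\varepsilon]$. The corresponding factor for steepest descent is $\varepsilon$. The iteration is that of [1] with a different restart test.

Comparisons of nonlinear with linear conjugate gradients usually impose periodic restarts [12]. The perturbation theory of Paige [13] and Greenbaum [14], whose tridiagonal viewpoint we adopt, has errors that grow with the number of steps. We use an almost conserved quantity to control runs of any length.

The second result, Theorem 4.7, concerns tensors whose transformed slices have independent, uniformly distributed singular subspaces. If $\kappa\le2^N$ and $n_2\gtrsim(r+\log N)\log^2N$, then
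$$m\gtrsim n_1\,(rn_3+\log^4N)$$
entries suffice. Moreover, $rn_3$ can be replaced by $R/\gamma$ when $r\le n_2N^{-\gamma}$. The manifold has dimension at least $n_1R$.

Decreasing thresholds are an established device [15], and our initialization is closest to those of [7, 8]. The analysis treats the iterates as Lipschitz functions of the unknown singular vectors. It also uses:

- leave-one-out comparison [16] and a Neumann expansion of eigenvectors as in [17];
- the Maurey–Pisier inequality [18] and the Gaussian matrix bounds of [19, 20];
- the extrapolation method of Bourgain and Tzafriri, as presented by Tropp [21].

Section 2 fixes the notation. Section 3 analyses the conjugate gradient iteration, and Section 4 treats the initialization and the sample size. Section 5 concludes. The technical lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Tensors

Let $F$ be the orthogonal DCT matrix of order $n_3$. We use only its orthogonality and the bound $F_{kt}^2\le2/n_3$. A tensor $Z$ has entries $Z[i,j,t]$ and transformed slices $Z_k=\sum_tF_{kt}Z[:,:,t]$. Products (that is, t$_c$-products), transposes, pseudo-inverses $Z^+$ and spectral functions are taken slice by slice. We have $\|Z\|_F^2=\sum_k\|Z_k\|_F^2$ and put $\|Z\|=\max_k\|Z_k\|$.

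Let $\sigma$ be the smallest nonzero singular value among the slices of $X\neq0$, so that $\kappa=\|X\|/\sigma$. The operator $H_{\mathbf r}$ keeps the $r_k$ largest singular values of slice $k$. The operator $S_\lambda$ replaces each singular value $y$ by $(y-\lambda)_+$. The symbol $\lesssim$ hides an absolute constant.

### 2.2 Manifolds

The manifold $\mathcal M_{\mathbf r}$ has dimension $\sum_kr_k(n_1+n_2-r_k)$ [1]. If $Z_k=\mathsf U_k\Sigma_k\mathsf V_k^T$ are compact singular value decompositions, the tangent space $T_Z$ consists of the tensors with slices $A_k\mathsf V_k^T+\mathsf U_kB_k^T$. Write $T=T_X$, and let $P_{T_Z}$ be the orthogonal projection onto $T_Z$.

**Lemma 2.1.** *Let $Z\in\mathcal M_{\mathbf r}$ and $e=\|Z-X\|_F\le\sigma/4$. Then*
$$\|P_{T_Z}-P_T\|\le2e/\sigma,\qquad\|(I-P_{T_Z})X\|_F\le e^2/\sigma.$$
*If $D\in T_Z$ and $\|D\|_F\le\sigma/4$, then $H_{\mathbf r}(Z+D)$ belongs to $\mathcal M_{\mathbf r}$ and is within $2\|D\|_F^2/\sigma$ of $Z+D$.*

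The first two bounds are [1, Lemma 3.2]. For the last, write a slice of $Z+D$ in the singular bases of $Z$. Its upper left block $\Sigma+D_{11}$ has singular values at least $\sigma/2$. Replacing its zero lower right block by $D_{21}(\Sigma+D_{11})^{-1}D_{12}$ gives a matrix of rank $r_k$.

## 3 The Convergence Analysis

### 3.1 The Algorithm

Here $\Omega$ is any sample, with or without repetitions. Put $p=m/N$, $\mathcal A=p^{-1}R_\Omega$ and $M=\max\{1,\|\mathcal A\|^{1/2}\}$. We assume only that
$$\|P_T-P_T\mathcal AP_T\|\le\varepsilon<1.\tag{3.1}$$

**Algorithm 1 (Riemannian conjugate gradient descent).** Given $X_0\in\mathcal M_{\mathbf r}$, put $Q_{-1}=0$ and $\beta_0=0$, and write $P_j=P_{T_{X_j}}$. For $j=0,1,\dots$:

1. $G_j=P_j\mathcal A(X-X_j)$. Stop if $G_j=0$.
2. For $j\ge1$, set $\beta_j=-\langle G_j,\mathcal AP_jQ_{j-1}\rangle/\langle P_jQ_{j-1},\mathcal AP_jQ_{j-1}\rangle$. Reset $\beta_j=0$ if $|\beta_j|>2\|G_j\|_F^2/\|G_{j-1}\|_F^2$.
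3. $Q_j=G_j+\beta_jP_jQ_{j-1}$.
4. $\alpha_j=\langle G_j,Q_j\rangle/\langle Q_j,\mathcal AQ_j\rangle$.
5. $X_{j+1}=H_{\mathbf r}(X_j+\alpha_jQ_j)$.

The test in line 2 replaces the two restart tests of [1]. It compares $\beta_j$ with the Fletcher–Reeves weight, in the spirit of Gilbert and Nocedal [22]. Near $X$ it can fire only just after an unusually large drop of the gradient.

### 3.2 The Convergence Rate

We need the following stability lemma. Its constants do not depend on the number of steps.

**Lemma 3.1.** *Let $0<\varepsilon<1$, $\varepsilon/(1+\sqrt{1-\varepsilon^2})<\rho<1$ and $K\ge1$. There are $\eta_*,C_*>0$, depending only on these numbers, with the following property.*

*Let $\mathsf A$ be symmetric with spectrum in $[1-\varepsilon,1+\varepsilon]$. Let $g_0,\dots,g_l$ be nonzero vectors, $b_0=0$, and $b_j=\|g_j\|^2/\|g_{j-1}\|^2\le K$. Suppose that vectors $d_j$ and numbers $\alpha_j\in[1/K,K]$ satisfy, for $0\le j<l$,*
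$$\|d_j-g_j-b_jd_{j-1}\|\le\eta_j\|g_j\|,\qquad\|g_{j+1}-g_j+\alpha_j\mathsf Ad_j\|\le\eta_j\|g_j\|,$$
$$|\langle g_{j+1},g_j\rangle|\le\eta_j\|g_j\|^2,$$
*where $\sum_j\eta_j\le\eta_*$. Then $\|g_l\|\le C_*\rho^l\|g_0\|$.*

**Theorem 3.2.** *Let $0<\varepsilon<1$ and $\varepsilon/(1+\sqrt{1-\varepsilon^2})<\rho<1$. There are $c,C>0$, depending only on $\varepsilon$ and $\rho$, such that the following holds. If (3.1) is satisfied and $\|X_0-X\|_F\le c\sigma/M$, then Algorithm 1 is well defined, stops only at $X$, and*
$$\|X_j-X\|_F\le C\rho^j\|X_0-X\|_F\qquad(j\ge0).$$

*Proof.* Put $e_j=\|X_j-X\|_F$. Suppose inductively that $0<e_j\le C\rho^je_0$ for $j<l$, and put $t_j=Cc\rho^j$, so that $Me_j/\sigma\le t_j$. Provided $Cc$ is small, the constants implied by $O$ and $\asymp$ below depend only on $\varepsilon$ and $\rho$. The estimates are established in increasing order of $j$.

*Reduction to $T$.* Let $\mathsf A=P_T\mathcal AP_T$ on $T$, and $\|H\|_{\mathcal A}^2=\langle H,\mathcal AH\rangle\le M^2\|H\|_F^2$. Suppose that each of $H,H'$ belongs to $T_{X_j}$ or equals $X-X_j$. By Lemma 2.1, both $\|H-P_TH\|_F$ and $\|H-P_TH\|_{\mathcal A}$ are $O(t_j\|H\|_F)$. Hence replacing $H,H'$ by their projections onto $T$ changes $\langle H,H'\rangle$ and $\langle H,\mathcal AH'\rangle$ by $O(t_j\|H\|_F\|H'\|_F)$. In particular, $\|H\|_{\mathcal A}\asymp\|H\|_F$.

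Put
$$g_j=P_TG_j,\qquad d_j=P_TQ_j,\qquad s_j=\|g_j\|_F^2,\qquad b_j=s_j/s_{j-1},\qquad b_0=0.$$
For $h\in T$ we have $\langle g_j,h\rangle=\langle P_jh,\mathcal A(X-X_j)\rangle$. Thus
$$g_j=\mathsf AP_T(X-X_j)+O(t_je_j),\qquad\sqrt{s_j}\asymp e_j,\qquad\|G_j\|_F^2=(1+O(t_j))s_j.\tag{3.2}$$

*The recurrences.* The tensor $-\beta_jP_jQ_{j-1}$ is zero or is the $\mathcal A$-orthogonal projection of $G_j$ onto a line. In both cases it has norm $O(\sqrt{s_j})$ and is $\mathcal A$-orthogonal to $Q_j$. Therefore $\|d_j\|_F=O(\sqrt{s_j})$ and
$$d_j=g_j+\beta_jd_{j-1}+O(t_j\sqrt{s_j}),\qquad\langle g_j,\mathsf Ad_j\rangle=\langle d_j,\mathsf Ad_j\rangle+O(t_js_j).\tag{3.3}$$

If $Q_j\ne0$, then $\alpha_jQ_j$ is the $\mathcal A$-orthogonal projection of $X-X_j$ onto $Q_j$, so its norm is $O(e_j)$. Lemma 2.1 gives $X_{j+1}=X_j+\alpha_jQ_j+O(t_je_j)$. Hence $e_{j+1}=O(e_j)$, and the reduction above also applies at $j+1$. We obtain $b_{j+1}=O(1)$ and
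$$g_{j+1}=g_j-\alpha_j\mathsf Ad_j+O(t_j\sqrt{s_j}),\qquad\alpha_j\langle d_j,\mathsf Ad_j\rangle=\langle g_j,d_j\rangle+O(t_js_j).\tag{3.4}$$

At index $j-1$, (3.4) implies $\langle g_j,d_{j-1}\rangle=O(t_js_{j-1})$. The restart test ensures $|\beta_j|\le3b_j$. So (3.3) gives
$$\langle g_j,d_j\rangle=(1+O(t_j))s_j,$$
which also holds for $j=0$. It follows that $\|d_j\|_F\asymp\sqrt{s_j}$, so indeed $Q_j\ne0$, and that $\alpha_j\asymp1$. Combining this with (3.3) and (3.4) yields
$$\langle g_{j+1},g_j\rangle=O(t_js_j).\tag{3.5}$$

*The weights.* Before the restart test, the weight at step $j+1$ equals
$$-\frac{\langle g_{j+1},\mathsf Ad_j\rangle}{\langle d_j,\mathsf Ad_j\rangle}+O(t_j)=\frac{\langle g_{j+1},g_{j+1}-g_j\rangle}{s_j}+O(t_j)=b_{j+1}+O(t_j).$$
The test can therefore fire only if $b_{j+1}=O(t_j)$. Whether or not it fires,
$$|\beta_{j+1}-b_{j+1}|=O(\min\{t_j,b_{j+1}\})=O\big(\sqrt{t_jb_{j+1}}\big).$$
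Consequently $d_j=g_j+b_jd_{j-1}+O(\sqrt{t_js_j})$.

If $g_l=0$, then $e_l=0$. Otherwise the last estimate, (3.4) and (3.5) verify the hypotheses of Lemma 3.1 with $\eta_j=O(\sqrt{t_j})$, whose sum is $O(\sqrt{Cc})$. By (3.2), $e_l\le C'\rho^le_0$, where $C'$ depends only on $\varepsilon$ and $\rho$. Choosing $C=\max\{1,C'\}$ and then $c$ small closes the induction. ∎

For sampling with replacement, $M\lesssim\sqrt{p^{-1}\log n}$ with high probability, where $n=\max_in_i$ [1, Lemma 3.1]. For large $n$, the neighborhood in Theorem 3.2 thus contains the one in [1, Theorem 3.7], whose radius has order $\sigma\sqrt p/\log n$. The faster rate then holds under the hypotheses of that theorem.

## 4 The Initialization

### 4.1 Soft Thresholding

Assume that
$$X_k=\mathsf U_k\Sigma_k\mathsf V_k^T\qquad(1\le k\le n_3).$$
The $\Sigma_k$ are arbitrary fixed invertible $r_k\times r_k$ matrices. The $\mathsf U_k,\mathsf V_k$ are independent and uniformly distributed among matrices with orthonormal columns. By polar decomposition, the products of Gaussian tensors used in the experiments of [1] are mixtures of such models.

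Each entry is observed independently with probability $p=m/N$, independently of $X$. Such a sample can be obtained from a Poisson number of uniform draws by discarding repetitions.

**Algorithm 2 (Initialization with $L$ steps).** Partition the horizontal slices into groups of between $n_2$ and $2n_2$ slices. For each group, writing $X,\Omega$ for its part of the data:

1. Put $Z_0=0$. Let $\lambda_0$ be the least integer power of 2 that is at least $2p^{-1/2}\|R_\Omega X\|_F$.
2. For $s=1,\dots,L$, put $\lambda_s=2^{-s}\lambda_0$ and $Z_s=S_{\lambda_s}\big(Z_{s-1}+p^{-1}R_\Omega(X-Z_{s-1})\big)$.

Stack the tensors $Z_L$ into a tensor $Z$, and output $X_0=H_{\mathbf r}(Z)$.

Put
$$\ell=\log(NL),\qquad R_*=\min\Big\{rn_3,\ \frac{R\,\ell}{\log(n_2/r)}\Big\}\ \ge R.$$
Our conditions are
$$n_2\ge C_1\ell^2(r+\ell),\qquad m\ge C_1n_1(R_*+\ell^4).\tag{4.1}$$

### 4.2 Dependence on the Singular Vectors

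Up to and including Lemma 4.6, $X$ is a single group of size $n_0\times n_2\times n_3$ that follows the model, and $\lambda_0\ge\max_k\|\Sigma_k\|$ is a fixed number. The quantities $N,\ell$ keep their values for the whole tensor. Fix $\varepsilon\in(0,1/8]$ and assume (4.1) with $C_1$ large in terms of $\varepsilon$.

Put $n=n_0+n_2$, $q=pn_3$ and $d=nq\ge2m/n_1$. Let $\nu$ be the least even integer with $\nu\ge40\ell$. We use two facts repeatedly. A maximum of $e^{O(\ell)}$ random variables costs only a constant factor in $L^\nu$. A random variable exceeds $e$ times its $L^\nu$ norm with probability at most $e^{-40\ell}$.

*Symmetrization.* Identify a tensor $Z$ with the $n\times n\times n_3$ tensor $\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$, and treat $\Sigma$ likewise. Write $i\sim j$ if exactly one of $i,j$ is at most $n_0$. Let $\delta_{ijt}=\delta_{jit}$ be the sampling indicator if $i\sim j$, and zero otherwise. Let $\Xi$ be entrywise multiplication by $\xi_{ijt}=\delta_{ijt}/p-1_{i\sim j}$.

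*Frames.* A frame $A$ is a family of matrices $A_k\in\mathbb R^{n\times2r_k}$. Let $a_{ik}$ be row $i$ of $A_k$, and $a_i=(a_{ik})_k\in\mathbb R^{2R}$. Let $\Phi_j(A)$ be the matrix with one row $p^{-1/2}(F_{kt}a_{ik})_k$ for each $(i,t)$ such that $\delta_{ijt}=1$. Define
$$\Gamma_j(A)=\Phi_j(A)^T\Phi_j(A),\qquad|A|=\max\{\|A\|,\ \max_j\|\Phi_j(A)\|\}.$$
For a frame $H$, the vector $\Phi_j(A)h_j$ lists the sampled entries of horizontal slice $j$ of $p^{-1/2}HA^T$. It follows that $|A|\le p^{-1/2}\|A\|$, and that $|A\Theta|\le|A|\|\Theta\|$ when $\Theta$ has square slices. Pairing with a test frame and using Cauchy–Schwarz gives
$$\max\{\|\Xi(HB^T)A\|_F,\ \|\Xi(BH^T)A\|_F\}\le2|A||B|\|H\|_F.\tag{4.2}$$

*Statistics of the sample.* Put
$$\omega^{kk'}_{ij}=p^{-1}\sum_t\delta_{ijt}F_{kt}F_{k't},\qquad\zeta^{kk'}_{ij}=\omega^{kk'}_{ij}-1_{k=k'}1_{i\sim j}.$$
Then $(\Xi Z)_k=\sum_{k'}\zeta^{kk'}\circ Z_{k'}$, where $\circ$ is the entrywise product. Block $(k,k')$ of $\Gamma_j(A)$ is $\sum_i\omega_{ij}^{kk'}a_{ik}a_{ik'}^T$. With $w_t=(\sqrt{r_k}F_{kt})_k$, define
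$$\zeta=\max_{k,k'}\|\zeta^{kk'}\|,\qquad v^2=\frac1n\Big(1+\frac2q\max_{i,j}\sum_t\delta_{ijt}\Big),\qquad\theta=\frac1{np}\max_{i,j}\Big\|\sum_t\delta_{ijt}w_tw_t^T\Big\|,$$
$$\chi^2=\frac{(R+\ell)\zeta^2}{n^2}+\ell^3v^2+\theta+\frac rn+\max_{j,k}\Big(\frac1n\sum_i\zeta_{ij}^{kk}\Big)^2.$$

**Lemma 4.1.** *For every sampling rate with $d\ge\ell^4/2$,*
$$\|\chi^2\|_{L^\nu}\lesssim\frac{R_*+\ell^4}d+\frac{\ell^3}n+\sqrt{\frac rn}.$$

Let $\mathbb F_0$ be the space of frames whose slices are block diagonal, with blocks of sizes $n_0\times r_k$ and $n_2\times r_k$. Let $g$ be a standard Gaussian element of $\mathbb F_0$.

Consider the finite group generated by sign changes of individual slices and by left multiplication of all slices by $J=\operatorname{diag}(I_{n_0},-I_{n_2})$. A map between frames is *equivariant* if it commutes with this group. A frame $A(g)$ is *admissible* if it is an equivariant function of $g$ that is $n^{-1/2}$-Lipschitz in Frobenius norm. It may depend on $\Omega$. By oddness and the Gaussian Poincaré inequality,
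$$\mathbb E_gA=0,\qquad\operatorname{Cov}_g(A)\preceq I/n.\tag{4.3}$$

**Lemma 4.2.** *Fix $\Omega$, and let $A,B$ be admissible. Then $|A|$ has $L^{2\nu}$ norm $\lesssim1+\chi$. Both*
$$\max_j\|\Gamma_j(A)-\mathbb E_g\Gamma_j(A)\|\qquad\text{and}\qquad\|\Xi(AB^T)\|$$
*have $L^\nu$ norm $\lesssim\chi(1+\chi)$.*

Call $U\in\mathbb F_0$ *regular* if the singular values of its slices lie in $[1/2,1]$ and
$$\|\Xi(HU^T+UH^T)U\|_F\le\varepsilon\|H\|_F\quad\text{for all frames }H.\tag{4.4}$$
Take $H$ supported on row $j$ and pair the frame on the left with $H$. This gives $\|\Phi_j(U)\|^2\le1+\varepsilon$, so regular frames satisfy $|U|\le2$.

Let $U^{(0)}$ be the metric projection of $4g/\sqrt n$ onto $\{\|U\|\le1\}$. For $1\le j\le n$, obtain $U^{(j)}$ from it by setting row $j$ to zero. Each $U^{(j)}/4$ is admissible. We realize the model by taking $\operatorname{diag}(\mathsf U_k,\mathsf V_k)$ to be the polar factor of $g_k$.

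**Lemma 4.3.** *With probability at least $1-e^{-36\ell}$, we have $U^{(0)}_k=\operatorname{diag}(\mathsf U_k,\mathsf V_k)$ for all $k$, and all of $U^{(0)},\dots,U^{(n)}$ are regular.*

For any $U\in\mathbb F_0$ with $\|U\|\le1$, run line 2 of Algorithm 2 on $X=U\Sigma U^T$. Put $E_s=(X-Z_s)/\lambda_s$ and $\varphi(y)=\max\{-1,\min\{y,1\}\}$. The iteration becomes
$$W_0=0,\qquad E_s=\varphi(X/\lambda_s+W_s)-W_s,\qquad W_{s+1}=2\,\Xi(E_s).\tag{4.5}$$
We regard $E_s$ and $W_s$ as functions of $U$. The next lemma is uniform in $\Sigma$, which is why no power of $\kappa$ appears.

**Lemma 4.4.** *Let $\Sigma$ be symmetric, let $U$ be a frame with singular values in $[1/2,1]$, and let $W$ be symmetric with $\|W\|\le1/2$. Then*
$$\varphi(U\Sigma U^T+W)-W=\sum_{a,b\ge0}(W^aU)\,\Theta_{a+b}\,(W^bU)^T,$$
*where the $\Theta_j$ are symmetric and $\|\Theta_j\|\lesssim1$. They are unchanged under $(U,W)\mapsto(OU,OWO^T)$ for orthogonal $O$. For a second pair $(U',W')$, the same $\Sigma$, and $\Delta=W-W'$,*
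$$\|\Theta_j-\Theta_j'\|_F\lesssim D:=\|U-U'\|_F+\sum_{a\ge0}\big(\|\Delta W^aU\|_F+\|\Delta W'^aU'\|_F\big).$$

Let $\mathcal G_0$ be the set of regular frames. For $s\ge1$ and $a\ge0$, define
$$\mathcal G_{s,a}=\{U\in\mathcal G_{s-1}:\ \|W_s\|\le\varepsilon^2,\ \ |W_s^bU|\le\varepsilon2^{-b}\text{ for }1\le b\le a\},\qquad\mathcal G_s=\bigcap_a\mathcal G_{s,a}.$$
These sets are invariant under the group, and the maps $U\mapsto W_s^aU$ are equivariant.

**Lemma 4.5.** *There are absolute constants $\varepsilon_0\in(0,1/8]$ and $K$ such that, for $\varepsilon\le\varepsilon_0$, every sample and all dimensions:*

1. *For $s,a\ge1$, the map $U\mapsto2^aW_s^aU$ is $K$-Lipschitz on $\mathcal G_{s,a-1}$.*
2. *For $s\ge0$, we have $E_s=\sum_{a\ge0}(W_s^aU)B_{s,a}^T$ on $\mathcal G_s$, where each $B_{s,a}$ is an equivariant $K$-Lipschitz function of $U$.*

### 4.3 The Number of Samples

The following lemma is the central step.

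**Lemma 4.6.** *Let $\varepsilon\le\varepsilon_0$. With probability at least $1-e^{-15\ell}$, the event of Lemma 4.3 holds and $U^{(0)}\in\mathcal G_L$.*

*Proof.* *Extensions.* An equivariant Lipschitz map on an invariant set extends to $\mathbb F_0$ with both properties and the same constant. Indeed, apply Kirszbraun's theorem and average over the group.

For $1\le s\le L$ and $1\le a\le\ell$, extend $2^aW_s^aU$ from $\mathcal G_{s,a-1}$ in this way. Then project its values onto $\{\|A\|\le2\varepsilon^2\}$, which changes nothing on $\mathcal G_{s,a-1}$. Call the result $f=f_{s,a}$. Each $f(U^{(j)})$ is a constant multiple of an admissible frame.

Make the same construction for the problem with index $j\ge1$ deleted. Evaluate it at $U^{(j)}$, insert a zero row $j$, and call the resulting frame $A^{[j]}$. As a function of $g$, it does not depend on the indicators $(\delta_{ijt})_{i,t}$.

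If row $j$ of $U$ vanishes, all tensors in (4.5) have zero row and column $j$ and agree with those of the smaller problem. The conditions defining $\mathcal G_{s,a-1}$ also pass to the smaller problem. Hence
$$A^{[j]}=f(U^{(j)})\quad\text{whenever }U^{(j)}\in\mathcal G_{s,a-1}.\tag{4.6}$$

*Choice of the sample.* Put $M_{ik}=\mathbb E_g\,a^{[j]}_{ik}a^{[j]T}_{ik}$. Then $\|M_{ik}\|\lesssim1/n$ by (4.3), and $\sum_iM_{ik}\preceq4\varepsilon^4I$. Conditionally on the other indicators, $\sum_i\omega_{ij}^{kk}M_{ik}$ is a sum of independent positive semidefinite matrices of norm $\lesssim1/d$. The matrix Bernstein inequality gives, except with probability $e^{-40\ell}$,
$$\Big\|\sum_i\omega_{ij}^{kk}M_{ik}\Big\|\le8\varepsilon^4+C\ell/d.\tag{4.7}$$

Outside a set of samples of probability $2e^{-18\ell}$, the following all hold:

- (4.7) is true for all $s,a,j,k$;
- $\chi$ is as small as we require, by Lemma 4.1 and the choice of $C_1$;
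- the event of Lemma 4.3 has conditional probability at least $1-e^{-18\ell}$, by Markov's inequality.

Fix such an $\Omega$. Probabilities now refer to $g$. We place all the frames $U^{(0)},\dots,U^{(n)}$ successively in the sets $\mathcal G_{s,a}$, for $s\le L$ and $0\le a\le\ell$. Each step will lose probability at most $(n+1)e^{-40\ell}$. The accumulated failure probability therefore stays below $2e^{-18\ell}\le1/n$.

*From $\mathcal G_{s-1}$ to $\mathcal G_{s,0}$.* On $\mathcal G_{s-1}$,
$$W_s=2\sum_{a\ge0}2^{-a}\,\Xi\big((2^aW_{s-1}^aU)B_{s-1,a}^T\big).$$
By Lemma 4.5, both factors in each term have equivariant Lipschitz extensions. Evaluate these at $U^{(j)}$. By Lemma 4.2, the spectral norm of the resulting sum has $L^\nu$ norm $\lesssim\chi$. It is thus at most $\varepsilon^2$, except with probability $e^{-40\ell}$.

*From $\mathcal G_{s,a-1}$ to $\mathcal G_{s,a}$.* Fix $0\le j'\le n$ and put $A=f(U^{(j')})$. We bound $\mathbb E\Gamma_j(A)$ for each $j\ge1$. Sign changes of single slices show that this matrix is block diagonal.

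By (4.3), a row of $U^{(0)}$ has expected squared norm $\lesssim R/n$. Hence $\mathbb E\|A-f(U^{(j)})\|_F^2\lesssim R/n$. The equality in (4.6) fails with probability at most $1/n$, and both of its sides have squared Frobenius norm $\lesssim R$. Therefore
$$\mathbb E\|A-A^{[j]}\|_F^2\lesssim R/n.$$

For a slice $k$ and a unit vector $z$, put $x_i=\mathbb E\langle a_{ik}-a_{ik}^{[j]},z\rangle^2$. Then $\sum_ix_i\lesssim R/n$, and $x_i\lesssim1/n$ by (4.3). By Cauchy–Schwarz,
$$\sum_i|\zeta_{ij}^{kk}|x_i\lesssim\zeta\sqrt R/n\le\chi.$$
Since $\omega_{ij}^{kk}\le1+|\zeta_{ij}^{kk}|$ and $|\zeta_{ij}^{kk}|\le1+\omega_{ij}^{kk}$, inequality (4.7) gives
$$\sum_i\omega_{ij}^{kk}\,\mathbb E\langle a_{ik},z\rangle^2\le4\varepsilon^4+2\sum_i|\zeta_{ij}^{kk}|x_i+2\sum_i(1+\omega_{ij}^{kk})z^TM_{ik}z\le28\varepsilon^4+C(\chi+\ell/d).$$
By Lemma 4.2, except with probability $e^{-40\ell}$,
$$\max_j\|\Gamma_j(A)\|\le28\varepsilon^4+C'(\chi+\ell/d)\le\varepsilon^2.$$
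Thus $|A|\le\varepsilon$, which is the required condition.

For $a>\ell$ the condition is automatic, since $|W_s^aU|\le\sqrt N\varepsilon^{2a}\le\varepsilon2^{-a}$. This completes the induction. ∎

**Theorem 4.7.** *For every $\rho\in(0,1)$ there is a constant $C_1$, depending only on $\rho$, with the following property. Let $X$ and $\Omega$ follow the model of Section 4.1, and let $L\ge C_1\log(\kappa N)$. Suppose that*
$$n_2\ge C_1\ell^2(r+\ell),\qquad m\ge C_1n_1(R_*+\ell^4).$$
*Then, with probability at least $1-N^{-10}$, Algorithm 1 started from the output of Algorithm 2 satisfies*
$$\|X_j-X\|_F\le\rho^j\sigma\qquad\text{for all }j\ge0.$$

*Proof.* Take $\varepsilon=\min\{\varepsilon_0,\rho\}$. The rows of $\mathsf U_k$ in one group form a matrix whose law is invariant under left rotations. Its polar factor is therefore uniform and independent of its positive factor. Conditionally on the positive factors, the group $X^I$ follows the model with different matrices $\Sigma_k$, and $\|X^I\|_F$ is fixed.

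Apply Lemma 4.6 to each group and to each of the at most three powers of 2 in $[\|X^I\|_F,5\|X^I\|_F]$. The total failure probability is at most $N^{-10}$.

A tangent vector at $X^I$ can be written as $A\mathsf V^T+\mathsf UB^T$ with $\mathsf V^TB=0$. Its symmetrization is $HU^T+UH^T$, where $U=U^{(0)}$ and $H=\begin{pmatrix}0&A\\B&0\end{pmatrix}$ has the same norm as the tangent vector. Pairing (4.4) with $H$ proves (3.1) for the group. Tangent vectors at $X$ restrict to tangent vectors at each $X^I$. Summing over the groups proves (3.1) for $X$.

Since $X^I$ is itself tangent at $X^I$, the value $\lambda_0$ chosen by Algorithm 2 is among the powers of 2 considered above. As $\|W_L\|<1$, (4.5) gives $\|Z_L-X^I\|\le2\lambda_L$. By Weyl's inequality, slice $k$ of $Z_L$ has rank at most $r_k$ before symmetrization. Hence
$$\|Z_L-X^I\|_F\le15\sqrt R\,2^{-L}\|X^I\|_F.$$
Summing squares over the groups gives
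$$\|X_0-X\|_F\le2\|Z-X\|_F\le30R\kappa2^{-L}\sigma.$$
Now $R\le N$ and $M\le p^{-1/2}\le\sqrt N$. For large $C_1$, the last bound is below $\sigma\min\{c/M,1/C\}$, with $c,C$ from Theorem 3.2. In particular $X_0\in\mathcal M_{\mathbf r}$, and that theorem finishes the proof. ∎

**Remark 4.8.** With fewer than $\dim\mathcal M_{\mathbf r}$ observations, the fibre of the observation map through a generic tensor has positive dimension. So order $n_1R$ entries are necessary for any method. Theorem 4.7 attains this order when $R\gtrsim\ell^4$ and $R_*\asymp R$. The latter holds if $R\asymp rn_3$. It also holds for every multi-rank with $r\le n_2N^{-\gamma}$, for fixed $\gamma>0$, when $\ell\asymp\log N$. With the least allowed $L$, we have $\ell\asymp\log N$ for all $\kappa\le2^N$.

For example, for $n\times n\times n$ tensors with $r\le cn/\log^2n$ and $\kappa\le2^N$, it suffices to observe $O(rn^2)$ entries. The bound of [1] is at least of order $\kappa^6r^2n^2\log^2n$.

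## 5 Conclusion

Riemannian conjugate gradient descent attains the Chebyshev rate near any tensor whose tangent space satisfies (3.1). With a soft thresholding initialization, it completes random tensors from a number of entries proportional to their degrees of freedom, in the range described in Remark 4.8.

The sample bound is proved for the random orthogonal model and not for all incoherent tensors, where a logarithmic factor cannot be avoided. We have not determined the best constant, and we do not expect the term $\ell^4$ or the condition on $n_2$ to be sharp.

## 6 Appendix

### 6.1 Proof of Lemma 3.1

Put $\varepsilon'=2\rho/(1+\rho^2)\in(\varepsilon,1)$. Implied constants depend on $\varepsilon,\rho,K$. Define
$$v_j=\frac{g_j}{\|g_j\|},\qquad\theta_j=\frac1{\alpha_j}+\frac{b_j}{\alpha_{j-1}},\qquad\gamma_j=\frac{\sqrt{b_j}}{\alpha_{j-1}},\qquad\eta_j'=\eta_j+\eta_{j-1},$$
with $\theta_0=1/\alpha_0$, $\gamma_0=0$ and $\eta_{-1}=0$. Eliminating $d_j$ and $d_{j-1}$ from the hypotheses gives, for $j<l$,
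$$\mathsf Av_j=\theta_jv_j-\gamma_{j+1}v_{j+1}-\gamma_jv_{j-1}+O(\eta'_j),\qquad\gamma_{j+1}\langle v_j,v_{j+1}\rangle=O(\eta_j).\tag{6.1}$$
Let $\mathsf J$ be the symmetric tridiagonal matrix with diagonal $\theta_0,\dots,\theta_{l-1}$ and off-diagonal $-\gamma_1,\dots,-\gamma_{l-1}$. We first show that its spectrum lies in $[1-\varepsilon',1+\varepsilon']$.

Let $z=1-(\varepsilon+\varepsilon')/2$ and $\mathsf B=(\mathsf A-z)^{-1}\succ0$. Put
$$a_j=\langle v_j,\mathsf Bv_j\rangle\asymp1,\qquad c_j=\gamma_j\langle v_{j-1},\mathsf Bv_j\rangle,\qquad c_0=0.$$
Subtract $zv_j$ in (6.1) and apply $\mathsf B$. Pair the result first with $v_j$ and then with $\gamma_{j+1}v_{j+1}-\gamma_jv_{j-1}$. This gives
$$(\theta_j-z)a_j=1+c_j+c_{j+1}+O(\eta_j'),\tag{6.2}$$
$$(\theta_j-z)(c_{j+1}-c_j)=\gamma_{j+1}^2a_{j+1}-\gamma_j^2a_{j-1}+O(\eta_j').$$
Multiply the second identity by $a_j$ and substitute the first. The quantity
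$$I_j=\gamma_j^2a_{j-1}a_j-c_j^2-c_j$$
then satisfies $I_{j+1}-I_j=O(\eta_j')$. Since $I_0=0$, we have $|I_j|\le1/4$ for all $j\le l$ when $\eta_*$ is small.

Cauchy–Schwarz gives $c_j^2\le\gamma_j^2a_{j-1}a_j$, so $c_j\ge-1/4$. Thus $u_j=c_j+1/2$ is positive, and $u_j^2\ge\gamma_j^2a_{j-1}a_j$ because $I_j\le1/4$. For any vector $x$,
$$2\gamma_j|x_{j-1}x_j|\le u_j\Big(\frac{x_{j-1}^2}{a_{j-1}}+\frac{x_j^2}{a_j}\Big).$$
By (6.2), $\theta_j-z=(u_j+u_{j+1})/a_j+O(\eta_*)$. Summing over $j$ yields $\mathsf J\succeq(z-O(\eta_*))I\succeq(1-\varepsilon')I$. The same argument for $2I-\mathsf A$ and the vectors $(-1)^jv_j$ gives $\mathsf J\preceq(1+\varepsilon')I$.

The pivots of $\mathsf J$ in Gaussian elimination are $1/\alpha_j$. The cofactor formula therefore gives
$$\gamma_l\,(\mathsf J^{-1})_{l-1,0}=\prod_{j=1}^l\gamma_j\alpha_{j-1}=\frac{\|g_l\|}{\|g_0\|}.$$
A rescaled Chebyshev polynomial $\pi$ of degree $l-1$ satisfies $\pi(0)=1$ and $|\pi|\le2\rho^{l-1}$ on $[1-\varepsilon',1+\varepsilon']$. The polynomial $(1-\pi(x))/x$ has degree less than $l-1$, so its value at $\mathsf J$ has zero $(l-1,0)$ entry. Hence
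$$|(\mathsf J^{-1})_{l-1,0}|\le\|\mathsf J^{-1}\pi(\mathsf J)\|\le2\rho^{l-1}/(1-\varepsilon').$$
Since $\gamma_l=O(1)$, the lemma follows. ∎

### 6.2 Probabilistic Tools

All matrices below have dimensions $e^{O(\ell)}$, and moments have order $\nu$ or $2\nu$. The moment forms of (T2) and (T3) follow from the cited expectation bounds by Gaussian concentration.

**(T1)** [18, Theorem 2.2]. For a locally Lipschitz map $f$ of polynomial growth, a convex function $\Psi$, and independent standard Gaussian vectors $g,g'$,
$$\mathbb E\Psi(f(g)-\mathbb Ef)\le\mathbb E\Psi\big(\tfrac\pi2Df(g)g'\big).$$

**(T2)** [19, Corollary 2.2 and Lemma 2.5]. The norm of a centered Gaussian matrix $Y$ has moment norm
$$\lesssim\|\mathbb EYY^T\|^{1/2}+\|\mathbb EY^TY\|^{1/2}+\ell^{3/2}\|\operatorname{Cov}(Y)\|^{1/2},$$
where $\operatorname{Cov}(Y)$ is the covariance matrix of all its entries.

**(T3)** [20]. If the entries of $Y$ are independent, the last term may be replaced by $\sqrt\ell\,\max_{i,j}(\mathbb EY_{ij}^2)^{1/2}$.

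**(T4)** [23]. Let $Y$ be a sum of independent symmetric matrices of norm at most $b$. If they are centered, $\|Y\|$ has moment norm $\lesssim\sqrt{\ell\|\mathbb EY^2\|}+b\ell$. If they are positive semidefinite of order $n'$ and $\|\mathbb EY\|\le\mu$, then $\mathbb P(\|Y\|\ge x)\le n'(e\mu/x)^{x/b}$ for $x\ge e\mu$.

### 6.3 Proof of Lemma 4.1

The off-diagonal block of $\zeta^{kk'}$ has independent centered entries. Each is a sum of independent terms bounded by $2/q$, with total variance at most $2/q$. By Bernstein's inequality, the largest absolute entry $h$ satisfies $\|h\|_{L^{2\nu}}\lesssim\sqrt{\ell/q}+\ell/q$.

Rosenthal's inequality for independent nonnegative variables states that $\|\sum Y_i\|_{L^\nu}\lesssim\sum\mathbb EY_i+\nu\|\max Y_i\|_{L^\nu}$. It bounds the $L^{2\nu}$ norm of each row and column length by a constant times $\sqrt{n/q}+\sqrt\ell\,\|h\|_{L^{2\nu}}$. Symmetrize with Gaussian multipliers and apply (T3) conditionally. Since $n\ge\ell^2$ and $d\gtrsim\ell^3$, we get
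$$\|\zeta\|_{L^{2\nu}}\lesssim\sqrt{n/q}+\sqrt\ell\,\|h\|_{L^{2\nu}}\lesssim\sqrt{n/q}.$$
The first term of $\chi^2$ thus contributes $\lesssim(R+\ell)/d$.

The largest number of samples in a tube has $L^\nu$ norm $\lesssim q+\ell$. So the second term contributes $\lesssim\ell^3/n+\ell^4/d$. In the last term, the summands and the total variance are bounded by $2/d$. Its contribution is $\lesssim\ell/d$.

Finally, $\sum_tw_tw_t^T=\operatorname{diag}(r_k)$, so always $\theta\le rn_3/d$. Also, (T4) with $\mu=r/n$ and $b=2R/d$ gives, for $x\ge e\sqrt{r/n}$,
$$\mathbb P(\theta\ge x)\le n^2n_3\exp\Big(-\frac{xd\log(n/r)}{4R}\Big).$$
Integrating, and taking the better of the two bounds, gives $\|\theta\|_{L^\nu}\lesssim\sqrt{r/n}+R_*/d$. ∎

### 6.4 Proof of Lemma 4.2

Let $G$ be a frame with independent $N(0,1/n)$ entries, independent of $g$. Given $g$, the Gaussian frame $DA(g)g'$ has covariance at most $I/n$. By Jensen's inequality, replacing it by $G$ can only increase the expectation of a convex function. So (T1) gives, for any seminorm $\Psi$ and any bilinear map $\mathfrak b$ into a normed space,
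$$\|\Psi(A)\|_{L^{2\nu}}\lesssim\|\Psi(G)\|_{L^{2\nu}},\tag{6.3}$$
$$\|\mathfrak b(A,B)-\mathbb E\mathfrak b(A,B)\|_{L^\nu}\lesssim\|\mathfrak b(G,B)\|_{L^\nu}+\|\mathfrak b(A,G)\|_{L^\nu}.\tag{6.4}$$
In particular, in $L^{2\nu}$,
$$\|A\|\lesssim1,\qquad\max_i\|a_i\|\lesssim\sqrt{(R+\ell)/n},\qquad\max_{i,k}\|a_{ik}\|\lesssim\sqrt{(r+\ell)/n}.\tag{6.5}$$

We also need the seminorm
$$\Psi(A)^2=\max_{j,k}\frac1n\sum_{i,k'}\big(1_{k=k'}+|\zeta_{ij}^{kk'}|\big)^2\|a_{ik'}\|^2.$$
For $G$, each expression under the maximum has mean at most $4r/n+4R\zeta^2/n^2\le4\chi^2$. Since $|\zeta_{ij}^{kk'}|\le nv^2$, its square root is $2v^2$-Lipschitz in the underlying standard Gaussians. Gaussian concentration and (6.3) give $\|\Psi(A)\|_{L^\nu}\lesssim\chi(1+\chi)$.

*The Gram matrices.* Fix $A$ and put $Y=\Phi_j(A)^T\Phi_j(G)$. We estimate the three quantities in (T2).

- The matrix $\mathbb E\Phi_j(G)\Phi_j(G)^T$ is block diagonal in $i$, with entries $2\langle w_t,w_{t'}\rangle/(np)$. Hence $\|\mathbb EYY^T\|\le2\theta|A|^2$.
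- The columns of $Y$ are independent and centered. A column belonging to slice $k$ has expected squared length $n^{-1}\sum_{i,k'}(\omega_{ij}^{kk'})^2\|a_{ik'}\|^2$. Hence $\|\mathbb EY^TY\|\le\Psi(A)^2$.
- Since $\omega_{ij}^{kk}\le nv^2$, we have $\|\Phi_j(G)\|_F^2\le nv^2\|G\|_F^2$. Hence $\|\operatorname{Cov}(Y)\|\le v^2|A|^2$.

Let $x<\infty$ be the $L^{2\nu}$ norm of $|A|$. By (6.4) and (T2),
$$\Big\|\max_j\|\Gamma_j(A)-\mathbb E\Gamma_j(A)\|\Big\|_{L^\nu}\lesssim\chi x+\chi(1+\chi).$$
Equivariance makes $\mathbb E\Gamma_j(A)$ block diagonal. By (4.3), its norm is at most $\max_kn^{-1}\sum_i\omega_{ij}^{kk}\le1+\chi$. Together with (6.5), this gives $x^2\lesssim(1+\chi)^2+\chi x$. So $x\lesssim1+\chi$, and the first two assertions follow.

*The product.* Multiplication of $g$ by $J$ changes the sign of $\Xi(AB^T)$, so its mean is zero. By (6.4) and transposition, it suffices to bound a slice $Y=(\Xi(GB^T))_k$ with $B$ fixed.

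- The rows of $Y$ are independent and centered, and $\|\mathbb EYY^T\|\le\Psi(B)^2$.
- For a unit vector $y$,
$$\mathbb E\|Yy\|^2=\frac1n\sum_{k'}\|\zeta^{kk'}\operatorname{diag}(y)B_{k'}\|_F^2\le\frac{\zeta^2}n\max_i\|b_i\|^2.$$
- If $Z$ is supported on transformed slice $k$, its sampled entries have squared sum at most $pnv^2\|Z\|_F^2$. Thus $|\langle Z,\Xi(GB^T)\rangle|\le2\sqrt n\,v|B|\|Z\|_F\|G\|_F$, and $\|\operatorname{Cov}(Y)\|^{1/2}\le2v|B|$.

Apply (T2) and integrate over $B$. The bounds already proved give $\lesssim\chi(1+\chi)$. ∎

### 6.5 Proof of Lemma 4.3

Each Gaussian block has at least $n/3$ rows and at most $r\le n/C_1$ columns. Its least singular value is at least $\sqrt n/4$, except with probability $e^{-cn}$. On the intersection of these events, $U^{(0)}$ is the polar factor. By (6.5), all rows of its slices have length at most $1/2$, except with probability $e^{-40\ell}$. Then every $U^{(j)}$ has singular values in $[1/2,1]$.

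It remains to prove (4.4) for $U=U^{(j)}$. Put $\mathcal TH=HU^T+UH^T$ and $\mathcal K=\mathcal T^*\Xi\mathcal T$, so that $\mathcal KH=2\Xi(\mathcal TH)U$. Indexing the entries of the group by $e$, we can write
$$\mathcal K=\sum_e\xi_ez_ez_e^T,\qquad\sum_ez_ez_e^T\preceq4I,\qquad\mu:=\max_e\|z_e\|^2\le\frac8{n_3}\max_i\|u_i\|^2.$$
The vectors $z_e$ depend only on $g$.

Put $p_0=(R_*+\ell^4)/(nn_3)\le p/C_1$. For $x\in[0,1]$, let $f(x)=\mathbb E\operatorname{tr}\mathcal K^\nu$, computed at the sampling rate $1/(1+y)$ with $y=x/p_0$. At this rate
$$\mathbb E\xi_e^s=\frac{y^s+(-1)^sy}{1+y},$$
which is a polynomial in $y$ of degree at most $s$. So $f$ is a polynomial of degree at most $\nu$. We bound it on two intervals.

First, all these rates are at least $p_0/2$, and $\|\mathcal K\|\le8|U|^2$ by (4.2). Lemmas 4.1 and 4.2 give
$$0\le f(x)\le C^\nu\qquad(0\le x\le1).$$

Second, (6.5) and (4.1) give $\|\mu\|_{L^\nu}\lesssim\min\{p_0,\ell^{-2}\}$. Conditionally on $g$, (T4) bounds the $L^\nu$ norm of $\|\mathcal K\|$ by a constant times $\sqrt{\ell y\mu}+\ell(1+y)\mu$. With $x_0=\ell^{-2}$, it follows that
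$$f(x)\le C^\nu x_0^{\nu/4}\qquad(0\le x\le x_0).$$

By Markov's coefficient inequality, a polynomial of degree at most $\nu$ bounded by 1 on $[0,1]$ has coefficients bounded by $C^\nu$. The coefficients of $f$ therefore satisfy
$$|f_i|\le C^\nu,\qquad|f_i|x_0^i\le C^\nu x_0^{\nu/4}.$$
Use the first bound for $i\ge\nu/4$ and the second for $i<\nu/4$. This gives $f(x)\le C^\nu x^{\nu/4}$ on $[x_0,1]$.

The actual rate $p$ corresponds to some $x\le1/C_1$. Hence $\|\mathcal K\|$ has $L^\nu$ norm $\lesssim C_1^{-1/4}+\ell^{-1/2}$. Since $\ell\ge\log C_1$, this is at most $\varepsilon/e$ for large $C_1$. Markov's inequality and a union bound over $j$ finish the proof. ∎

### 6.6 Proof of Lemma 4.4

Put $X=U\Sigma U^T$, $Y=X+W$ and $E=\varphi(Y)-W$. Let $\psi_j(y)=(y-\varphi(y))/y^j$, taken to be zero on $[-1,1]$. Then $E=X-\psi_0(Y)$.

An eigenvector $z$ of a slice of $Y$ with eigenvalue $|y|>1$ satisfies
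$$z=(y-W)^{-1}Xz=\sum_{a\ge0}y^{-a-1}W^aXz.\tag{6.6}$$
Hence $\psi_0(Y)=\sum_{a,b}W^aX\psi_{a+b+2}(Y)XW^b$. Since $X=UU^+X$, the claimed expansion holds with
$$\Theta_j=U^+\big[1_{j=0}X-X\psi_{j+2}(Y)X\big]U^{+T}.$$
Substituting $X=Y-W$ gives
$$\Theta_j=U^+\big[\Upsilon_j+W\psi_{j+1}(Y)+\psi_{j+1}(Y)W-W\psi_{j+2}(Y)W\big]U^{+T},\tag{6.7}$$
where $\Upsilon_0=E$ and $\Upsilon_j=-\psi_j(Y)$ for $j\ge1$. As $|\psi_j|\le1$ for $j\ge1$, we get $\|\Theta_j\|\lesssim1$. Symmetry and invariance are clear from the formula.

The factors $U^+$ and $U^+W=(U^TU)^{-1}(WU)^T$ change by $O(D)$ in Frobenius norm. By (6.7), it remains to prove the same for $E$ and for $\psi_j(Y)$, uniformly in $j\ge1$.

Let $f$ be $\varphi$ or one of these $\psi_j$. For $y>1$ and $u=1/y$,
$$y|\psi_j'(y)|=u^{j-1}|1-j(1-u)|\le1.$$
So $|f|\le1$ and $|f'(y)|\le2/(1+|y|)$. Consequently the divided differences satisfy
$$|f[y,y']|\lesssim(1+|y|+|y'|)^{-1}.\tag{6.8}$$
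Indeed, use the bound on $f$ when $|y-y'|\ge(1+|y|+|y'|)/4$, and the bound on $f'$ otherwise. When $y=y'$, take the derivative from the side of the origin.

Let $z,z'$ run through orthonormal eigenbases of corresponding slices of $Y,Y'$, with eigenvalues $y,y'$. Then
$$z^T(f(Y)-f(Y'))z'=f[y,y']\,z^T(X-X'+\Delta)z'.$$
Put $\Lambda=(U-U')U^+$ and $\Lambda'=(U-U')U'^+$. We have $X-X'=X\Lambda^T+\Lambda'X'$, and so
$$z^T(X-X')z'=y\,z^T\Lambda^Tz'+y'\,z^T\Lambda'z'-z^T(W\Lambda^T+\Lambda'W')z'.$$
By (6.8), the contribution of $X-X'$ has Frobenius norm $\lesssim\|U-U'\|_F$.

The coefficient of $z^T\Delta z'$ is $\psi_j[y,y']$ in $\psi_j(Y)-\psi_j(Y')$, and $\varphi[y,y']-1$ in $E-E'$. Both coefficients are bounded and vanish when $|y|,|y'|\le1$. Let $\Pi,\Pi'$ be the spectral projections of $Y,Y'$ onto eigenvalues outside $[-1,1]$. The contribution of $\Delta$ is then $\lesssim\|\Delta\Pi\|_F+\|\Delta\Pi'\|_F$.

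By (6.6), with inverses taken on the range of $\Pi$,
$$\Pi=\sum_{a\ge0}(W^aU)\,U^+(Y-W)Y^{-a-1}\Pi.$$
The factor following $W^aU$ has norm at most 3. Hence $\|\Delta\Pi\|_F\le3D$, and likewise for $\Pi'$. ∎

### 6.7 Proof of Lemma 4.5

Primes denote values at a second frame $U'$, and $\tau=\|U-U'\|_F$. We prove by induction on $s$ that, for $U,U'\in\mathcal G_{s-1}$ and all frames $A$,
$$\|(W_s-W_s')U\|_F\le K_1\tau,\qquad\|(W_s-W_s')A\|_F\le K_2|A|\tau.\tag{6.9}$$
For $s=0$ this is trivial, since $W_0=0$. The constants are chosen at the end, with $\varepsilon K_2\le1$.

Assume (6.9) at $s$. Put $\tau'=(K_1+1)\tau$, $\Delta=W_s-W_s'$, $A_a=W_s^aU$ and $D_a=A_a-A_a'$. On $\mathcal G_{s,a-1}$ we have $\|\Delta A_b\|_F\le2^{-b}\tau'$ for $b<a$. The identity $D_a=\Delta A_{a-1}+W_s'D_{a-1}$ then gives
$$\|D_a\|_F\le4\cdot2^{-a}\tau'.\tag{6.10}$$
This proves the first assertion.

Now let $U,U'\in\mathcal G_s$. Lemma 4.4, applied with $\Sigma/\lambda_s$, gives $\|\Theta_j-\Theta_j'\|_F\lesssim\tau'$. The second assertion follows with $B_{s,a}=\sum_bA_b\Theta_{a+b}$.

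To advance the induction, expand the difference around $U$:
$$E_s-E_s'=\sum_b(H_bA_b^T+A_bH_b^T)-\sum_{a,b}D_a\Theta'_{a+b}D_b^T,$$
where
$$H_b=\sum_a\Big(\tfrac12A_a(\Theta_{a+b}-\Theta'_{a+b})+D_a\Theta'_{a+b}\Big),\qquad\|H_b\|_F\lesssim\tau'.$$
Apply $\Xi$ and multiply on the right by a frame $A$. There are four kinds of terms.

- The term $b=0$ of the first sum contributes $\lesssim|A|\tau'$ by (4.2). When $A=U$, it contributes $\lesssim\varepsilon\tau'$ by (4.4).
- The other terms of the first sum contribute $\lesssim\varepsilon|A|\tau'$, because $|A_b|\le\varepsilon2^{-b}$.
- The terms $b\ge1$ of the second sum contribute $\lesssim\varepsilon|A|\tau'$, by (6.10) and $|D_b|\le2\varepsilon2^{-b}$.
- The terms $b=0$ of the second sum contribute $\lesssim|A|\tau$, because $\|D_0\|_F=\tau$ and $|D_a|\le4\cdot2^{-a}$.

None of these implied constants depends on $K_1$ or $K_2$. So there is an absolute $C_0\ge1$ with
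$$\|(W_{s+1}-W_{s+1}')U\|_F\le C_0(\tau+\varepsilon\tau'),\qquad\|(W_{s+1}-W_{s+1}')A\|_F\le C_0|A|\tau'.$$
Taking $K_1=2C_0$, $K_2=C_0(K_1+1)$ and $\varepsilon_0=\min\{1/8,1/K_2\}$ proves (6.9) at $s+1$. ∎
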